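\documentclass[a4paper,onecolumn,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\flip}[2]{\langle #1|\F|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fid}{Fid}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title[On the size of monotonicity violations]{On the size of monotonicity violations for a quantum optimal transport cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
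M\"uller-Hermes showed that a quantum channel can decrease the SWAP-fidelity $S=1-2T$, where $T$ is the quantum optimal transport cost of Chakrabarti et al. We determine by how much. The worst factor is exactly $r-1$ for output states of rank $r\geq 2$, and it lies between $\lfloor d/2\rfloor$ and $d/2+1$ in output dimension $d$. In all dimensions, an output value $x$ forces the input value to be at most $x\ln(e/x)$, even for positive trace-preserving maps, and this is optimal up to a constant factor. Finally, we show that the stabilized cost, although monotone under channels, is not monotone under positive maps. There the worst factor is of order $\sqrt{\ln(e/x)}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\D(\C^d)$ be the set of quantum states in the algebra $\M_d$ of complex $d\times d$ matrices, and let $\F$ be the flip $a\otimes b\mapsto b\otimes a$ on $\C^d\otimes\C^d$. A \emph{coupling} of $\rho,\sigma\in\D(\C^d)$ is a state $\tau$ on $\C^d\otimes\C^d$ with $\Tr_2\tau=\rho$ and $\Tr_1\tau=\sigma$. Of the following quantities, $T$ goes back to~\cite{ZYYY,CHLFW}, $S$ to~\cite{FECZ}, and $T_s$ to~\cite{MH}:

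\begin{defn}
The \emph{quantum optimal transport cost} of $\rho,\sigma\in\D(\C^d)$ and its \emph{stabilized} version are
\[
T(\rho,\sigma)=\min_{\tau}\Tr\Big[\tau\,\frac{\one-\F}{2}\Big]
\quad\text{and}\quad
T_s(\rho,\sigma)=\inf_{\gamma}T(\rho\otimes\gamma,\sigma\otimes\gamma),
\]
where $\tau$ runs over the couplings of $\rho$ and $\sigma$, and $\gamma$ over the states of all finite dimensions. We call
\[
S=1-2T\quad\text{and}\quad S_s=1-2T_s
\]
the \emph{SWAP-fidelity} and the \emph{stabilized SWAP-fidelity}.
\end{defn}

The SWAP-fidelity takes values in $[0,1]$ and equals $|\ip{a}{b}|^2$ on pure states. It was proposed in~\cite{FECZ} as an alternative to the usual fidelity, and so one would like quantum channels never to decrease it. This was proved in~\cite{BEZ} for mixed unitary channels and for channels from a qubit to a qubit, and it was conjectured there in general. M\"uller-Hermes~\cite{MH} disproved the conjecture with an example found numerically: Discarding a maximally mixed qubit can decrease $S$ when the remaining system has dimension at least $4$. He also proved that $S_s$ never decreases under channels. Later work showed that neither $\sqrt{T}$ nor $\sqrt{T_s}$ satisfies the triangle inequality~\cite{Mil,GJY}, and that $T=T_s$ on commuting pairs~\cite[Proposition 4.1]{GJY}.

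In this article we ask how large the violation can be. As far as we know, this has not been studied. The best bound we can extract from the literature uses the root fidelity $\Fid(\rho,\sigma)=\|\sqrt{\rho}\sqrt{\sigma}\|_1$ and the inequalities
\begin{equation}\label{equ:Fid}
\Fid^2\leq S\leq\Fid
\end{equation}
of~\cite[Theorem 10]{ZYYY}. Since $\Fid$ does not decrease under a channel $\phi$, they give
\[
S(\rho,\sigma)\leq\sqrt{x}\qquad\text{for}\quad x=S(\phi(\rho),\phi(\sigma)).
\]
This leaves open whether the ratio $S(\rho,\sigma)/x$ stays close to $1$ or grows like a power of $1/x$. We will see that neither is the case. The ratio is unbounded, but we always have
\[
S(\rho,\sigma)\leq x\ln(e/x),
\]
and this bound is optimal up to a factor $24$ for every $x$. It even holds for all positive trace-preserving maps. The root fidelity and the relative entropy~\cite{MHR} are monotone under this larger class of maps, which suggests asking the same of $S_s$. The answer is negative, and again we find the order of the violation. The results are organized as follows:
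\begin{itemize}
\item In Section~\ref{sec:Props} we recall the semidefinite programs for $S$ and $S_s$ and introduce the family of states behind all our examples.
\item In Section~\ref{sec:Rank} we show that the worst factor for output states of rank $r\geq2$ is exactly $r-1$ (Theorem~\ref{thm:Rank}).
\item In Section~\ref{sec:Log} we prove the logarithmic bound and its optimality (Theorem~\ref{thm:Log}). We then show that the worst factor in output dimension $d$ lies between $\lfloor d/2\rfloor$ and $d/2+1$ (Theorem~\ref{thm:Dim}).
\item In Section~\ref{sec:Pos} we show that positive trace-preserving maps can decrease $S_s$ to a value $x$ by a factor of order $\sqrt{\ln(e/x)}$, and by no more (Theorem~\ref{thm:Pos}).
\end{itemize}

\section{Properties of the SWAP-fidelities}\label{sec:Props}

We need two results of M\"uller-Hermes. By~\cite[Theorem 4.2]{MH} we have
\begin{equation}\label{equ:Primal}
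S_s(\rho,\sigma)=S\Big(\rho\otimes\frac{\one_2}{2},\sigma\otimes\frac{\one_2}{2}\Big)=\max_{\tau_+,\tau_-}\Tr[(\tau_+-\tau_-)\F],
\end{equation}
where the maximum is over $\tau_\pm\geq0$ such that $\tau_++\tau_-$ is a coupling of $\rho$ and $\sigma$. By~\cite[Theorem 4.6]{MH} every quantum channel $\phi$ satisfies
\begin{equation}\label{equ:Mon}
S(\rho,\sigma)\leq S_s(\rho,\sigma)\leq S_s(\phi(\rho),\phi(\sigma)).
\end{equation}
Consequently, any upper bound on $S_s$ in terms of $S$ limits the violation of monotonicity. Conversely, any gap between $S_s$ and $S$ is a violation by the partial trace over a qubit.

\subsection{The dual programs}

For Hermitian $A,B\in\M_d$ we write
\[
L=L_{A,B}=A\otimes\one+\one\otimes B.
\]
We call a pair $(A,B)$ of positive definite matrices \emph{feasible} if $L\geq\F$, and \emph{stably feasible} if also $L\geq-\F$. Semidefinite duality (see~\cite{CHLFW} and~\cite[Section 2.1, Lemma 3.1]{MH}) gives
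\begin{equation}\label{equ:Dual}
\begin{aligned}
S(\rho,\sigma)&=\inf\{\Tr[A\rho]+\Tr[B\sigma]:(A,B)\text{ feasible}\},\\
S_s(\rho,\sigma)&=\inf\{\Tr[A\rho]+\Tr[B\sigma]:(A,B)\text{ stably feasible}\}.
\end{aligned}
\end{equation}
There is no duality gap, because $A=B=\one$ satisfies the constraints strictly. Nothing is lost by requiring $A,B>0$. Indeed, $\F$ has nonnegative expectation in product vectors, so $L\geq\F$ forces the smallest eigenvalues of $A$ and $B$ to have a nonnegative sum. We can then pass to $(A+(c+\epsilon)\one,B+(\epsilon-c)\one)$ for a suitable $c\in\R$ and any $\epsilon>0$.

All our upper bounds rest on the following consequence of \eqref{equ:Primal}:
\begin{equation}\label{equ:Transfer}
\pm\F\leq\alpha L_{A,B}+\beta\one\quad\Longrightarrow\quad S_s(\rho,\sigma)\leq\alpha\big(\Tr[A\rho]+\Tr[B\sigma]\big)+\beta.
\end{equation}

\subsection{Vectors of small Schmidt rank}

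For $A,B>0$ we equip $\C^d\otimes\C^d$ with the inner product $\langle\psi|L|\psi'\rangle$ and its norm $\|\psi\|_L$. The terms of a Schmidt decomposition $\psi=\sum_js_j\,a_j\otimes b_j$ are orthogonal for this inner product. Our first lemma is a weighted form of the pinching inequality~\cite{Hay}.

\begin{lem}\label{lem:Split}
Let $(A,B)$ be feasible. Suppose that $\psi=\psi_1+\dots+\psi_k$ with pairwise $L$-orthogonal terms, and that $-\flip{\psi_j}{\psi_j}\leq c_j\|\psi_j\|_L^2$ with $c_j\geq0$. Then
\[
-\flip{\psi}{\psi}\leq\Big(k-1+\sum_{j=1}^kc_j\Big)\|\psi\|_L^2.
\]
In particular, if $r\geq2$ and $\psi$ has Schmidt rank at most $r$, then
\begin{equation}\label{equ:Schmidt}
|\flip{\psi}{\psi}|\leq(r-1)\|\psi\|_L^2.
\end{equation}
\end{lem}

\begin{proof}
The positive operator $L-\F$ defines a seminorm. Its triangle inequality and the Cauchy--Schwarz inequality yield
\[
\|\psi\|_L^2-\flip{\psi}{\psi}\leq\Big(\sum_j\sqrt{1+c_j}\,\|\psi_j\|_L\Big)^2\leq\Big(\sum_j(1+c_j)\Big)\|\psi\|_L^2.
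\]
This is the first claim. For the terms of a Schmidt decomposition we can take $c_j=0$. Together with $\F\leq L$ this gives \eqref{equ:Schmidt}.
\end{proof}

\subsection{A family of states}\label{sec:Family}

Fix $N\in\N$, $q\in(0,1)$ and a matrix $u\in\M_N$. Let $\kappa>0$ be so small that the matrix $V$ with entries
\[
V_{jk}=\kappa\,q^{-j-k}u_{jk}
\]
has operator norm $\|V\|\leq1$. Then
\begin{equation}\label{equ:Gram}
\begin{pmatrix}\one_N&V\\V^\dagger&\one_N\end{pmatrix}\geq0
\end{equation}
is the Gram matrix of two orthonormal systems $a_1,\dots,a_N$ and $b_1,\dots,b_N$ with $\ip{a_j}{b_k}=V_{jk}$. They can be realized in any dimension that is at least the rank of \eqref{equ:Gram}. We set
\begin{equation}\label{equ:States}
\rho=\sum_{j=1}^N\lambda_j\proj{a_j},\qquad\sigma=\sum_{j=1}^N\lambda_j\proj{b_j},
\end{equation}
where
\[
\lambda_j=\frac{q^{4j}}{Z},\qquad Z=\sum_{j=1}^Nq^{4j},\qquad\text{and we write}\quad w=\frac{\kappa^2}{Z}.
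\]
The growth of the overlaps cancels the decay of the eigenvalues, so that
\begin{equation}\label{equ:Balance}
\sqrt{\lambda_j\lambda_k}\,\kappa^2q^{-2j-2k}=w\qquad\text{for all }j,k.
\end{equation}
The next lemma shows that only the components of a coupling along $a_j\otimes b_k$ with $j$ close to $k$ matter.

\begin{lem}\label{lem:Family}
Let $\rho,\sigma$ be as in \eqref{equ:States}, and let $\tau\geq0$ satisfy $\Tr_2\tau\leq\rho$ and $\Tr_1\tau\leq\sigma$. There are vectors $g_{jk}$ with $\|g_{jk}\|\leq q^{|j-k|}$ such that
\[
\Tr[\tau\F]=w\sum_{j,k,l,m=1}^N\ip{g_{jk}}{g_{lm}}\,u_{lk}\,\overline{u_{jm}}.
\]
Moreover, for fixed $N,q,u$ both $S(\rho,\sigma)$ and $S_s(\rho,\sigma)$ are proportional to $\kappa^2$.
\end{lem}

\begin{proof}
The operator $\tau$ is supported on the span of the orthonormal vectors $a_j\otimes b_k$, and
\[
\flip{a_l\otimes b_m}{a_j\otimes b_k}=V_{lk}\overline{V_{jm}}.
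\]
Hence the formula holds with $g_{jk}=\sqrt{Z}\,q^{-j-k}\,\tau^{1/2}(a_j\otimes b_k)$. The bounds on the marginals give
\[
\|g_{jk}\|^2\leq Zq^{-2j-2k}\min(\lambda_j,\lambda_k)=q^{2|j-k|}.
\]
In the basis $a_j\otimes b_k$ the constraints on a coupling do not involve $\kappa$, whereas the matrix elements of $\F$ are proportional to $\kappa^2$. This proves the last claim.
\end{proof}

\section{The SWAP-fidelity can decrease by an unbounded factor}\label{sec:Rank}

The maximum in \eqref{equ:Primal} can profit from a negative expectation of $\F$, while the maximum defining $S$ cannot. We therefore look for states on which $\F$ acts like an $N\times N$ matrix with zeros on the diagonal and $-1$ elsewhere. Such a matrix has smallest eigenvalue $-(N-1)$ and largest eigenvalue $1$. Put
\[
c(q)=1+\frac{8q(1+q)}{(1-q)^3},
\]
and note that $c(q)\to1$ as $q\to0$ and that $c(1/20)<3/2$.

\begin{lem}\label{lem:Sign}
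Let $N\geq2$ and $u_{jk}=\sgn(j-k)$, where $\sgn(0)=0$. The states \eqref{equ:States} satisfy
\[
S_s(\rho,\sigma)\geq wN(N-1)\qquad\text{and}\qquad S(\rho,\sigma)\leq c(q)\,wN.
\]
If $\kappa$ is chosen such that $\|V\|=1$, then they can be realized as real matrices of size $2N-2$.
\end{lem}

\begin{proof}
The vector $\psi=\sum_j\sqrt{\lambda_j}\,a_j\otimes b_j$ defines a coupling, and \eqref{equ:Balance} gives
\[
\flip{\psi}{\psi}=w\sum_{j,k}u_{jk}u_{kj}=-wN(N-1).
\]
The first inequality follows by taking $\tau_+=0$ and $\tau_-=\proj{\psi}$ in \eqref{equ:Primal}.

Now let $\tau$ be any coupling. Since $1+u_{lk}u_{jm}\geq0$, Lemma~\ref{lem:Family} shows that
\begin{align*}
\frac{\Tr[\tau\F]}{w}&=-\Big\|\sum_{j,k}g_{jk}\Big\|^2+\sum_{j,k,l,m}\ip{g_{jk}}{g_{lm}}(1+u_{lk}u_{jm})\\
&\leq\sum_{j,k,l,m}q^{|j-k|+|l-m|}(1+u_{lk}u_{jm}).
\end{align*}
Substitute $k=j+\alpha$, $l=j+n$ and $m=l+\beta$, and let $\alpha,\beta,n$ run over all integers. The factor $1+u_{lk}u_{jm}$ becomes $1-\sgn(n-\alpha)\sgn(n+\beta)$. It equals $2$ for $n$ strictly between $\alpha$ and $-\beta$, it equals $1$ at these two points, and it vanishes elsewhere. Its sum over $n$ is therefore $\max(1,2|\alpha+\beta|)$. For $i\geq1$ there are $4i$ pairs with $|\alpha|+|\beta|=i$, and we obtain
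\[
\frac{\Tr[\tau\F]}{w}\leq N\sum_{\alpha,\beta\in\Z}q^{|\alpha|+|\beta|}\max(1,2|\alpha+\beta|)\leq N\Big(1+8\sum_{i\geq1}i^2q^i\Big)=Nc(q).
\]

Finally, $V$ is real and antisymmetric, so its nonzero singular values have even multiplicity. If $\|V\|=1$, then the real matrix \eqref{equ:Gram} has a kernel of dimension at least $2$.
\end{proof}

For example, $N=3$ and $q=1/20$ give real states on $\C^4$ with $S_s\geq\frac43S>0$. This reproves the counterexample of~\cite{MH} without numerics. For general $N$ the examples match the bound from Lemma~\ref{lem:Split}:

\begin{thm}\label{thm:Rank}
Let $r\geq2$. If $\phi$ is a quantum channel and at least one of the states $\phi(\rho)$, $\phi(\sigma)$ has rank at most $r$, then
\[
S(\rho,\sigma)\leq(r-1)\,S(\phi(\rho),\phi(\sigma)).
\]
The constant $r-1$ is optimal, even if $\phi$ is the partial trace over a qubit and both output states are real and of rank $r$.
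\end{thm}

\begin{proof}
Let $\tau_\pm$ attain the maximum in \eqref{equ:Primal} for the pair $\phi(\rho),\phi(\sigma)$. They are supported on the tensor product of the supports of these two states, where every vector has Schmidt rank at most $r$. For any feasible $(A,B)$, \eqref{equ:Schmidt} thus gives
\begin{align*}
S_s(\phi(\rho),\phi(\sigma))&\leq(r-1)\Tr[(\tau_++\tau_-)L]\\
&=(r-1)\big(\Tr[A\phi(\rho)]+\Tr[B\phi(\sigma)]\big).
\end{align*}
The inequality now follows from \eqref{equ:Dual} and \eqref{equ:Mon}. For optimality, take the states of Lemma~\ref{lem:Sign} with $N=r$ and tensor both with $\one_2/2$. By \eqref{equ:Primal}, tracing out this qubit decreases $S$ by a factor of at least $(r-1)/c(q)$. Let $q\to0$.
\end{proof}

In particular, $T$ is monotone whenever one of the two output states has rank at most $2$, and this is false for rank $3$.

\section{The loss is at most logarithmic}\label{sec:Log}

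As in~\cite[Proposition 4.3]{BEZ}, we pull back feasible pairs by the adjoint map $\phi^*$. Feasibility can get lost in this step, so we isolate a weaker property that survives it.

\begin{lem}\label{lem:Product}
Let $\phi:\M_d\to\M_{d'}$ be positive and trace-preserving, and let $(A_0,B_0)$ be a feasible pair in $\M_{d'}$. Then $A=\phi^*(A_0)$ and $B=\phi^*(B_0)$ are positive definite, and $L=L_{A,B}$ satisfies
\begin{equation}\label{equ:Product}
|\ip{a}{b'}|\,|\ip{a'}{b}|\leq\|a\otimes b\|_L\,\|a'\otimes b'\|_L
\end{equation}
for all unit vectors $a,b,a',b'\in\C^d$.
\end{lem}

\begin{proof}
Positive definiteness holds because $\phi^*$ is positive and unital. We first prove \eqref{equ:Product} for $L_0=L_{A_0,B_0}$ and vectors in $\C^{d'}$. All vectors in the span of $a\otimes b$ and $a'\otimes b'$ have Schmidt rank at most $2$. By \eqref{equ:Schmidt}, the Hermitian form $\F$ has norm at most $1$ on this span with respect to $\|\cdot\|_{L_0}$. Since the left-hand side of \eqref{equ:Product} equals $|\flip{a\otimes b}{a'\otimes b'}|$, the claim for $L_0$ follows.

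To pass to $L$ we use two known facts. First, $\Fid$ does not decrease under $\phi$. This holds because $\Fid$ is the minimum of the classical fidelity over all POVMs~\cite{FC}, and $\phi^*$ maps POVMs to POVMs. Second, any two states have decompositions $\omega=\sum_ip_i\proj{e_i}$ and $\eta=\sum_ip_i\proj{f_i}$ into unit vectors, with the same probabilities, such that $\Fid(\omega,\eta)=\sum_ip_i|\ip{e_i}{f_i}|$, see~\cite[Theorem 1]{TP}. For unit vectors $a,b,a',b'\in\C^d$ we can therefore write
\begin{align*}
\phi(\proj{a})&=\sum_ip_i\proj{e_i},&\phi(\proj{b'})&=\sum_ip_i\proj{f'_i},\\
\phi(\proj{a'})&=\sum_jp'_j\proj{e'_j},&\phi(\proj{b})&=\sum_jp'_j\proj{f_j},
\end{align*}
in such a way that
\begin{align*}
|\ip{a}{b'}|\,|\ip{a'}{b}|&\leq\sum_{i,j}p_ip'_j\,|\ip{e_i}{f'_i}|\,|\ip{e'_j}{f_j}|\\
&\leq\sum_{i,j}p_ip'_j\,\|e_i\otimes f_j\|_{L_0}\|e'_j\otimes f'_i\|_{L_0}.
\end{align*}
We conclude with the Cauchy--Schwarz inequality, since
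\[
\sum_{i,j}p_ip'_j\|e_i\otimes f_j\|_{L_0}^2=\Tr[A_0\phi(\proj{a})]+\Tr[B_0\phi(\proj{b})]=\|a\otimes b\|_L^2,
\]
and likewise for $a'\otimes b'$.
\end{proof}

Next, we go from product vectors to maximally entangled vectors, and from these to all vectors. The second step is the standard comparison of $L^2$ with the Lorentz space $L^{2,1}$ (see, e.g.,~\cite{BS}), applied to the Schmidt coefficients.

\begin{lem}\label{lem:Log}
If $A,B>0$ satisfy \eqref{equ:Product}, then $\pm\F\leq RL+e^{-R}\one$ for every $R\geq0$.
\end{lem}

\begin{proof}
Let $\psi=\sum_js_j\,a_j\otimes b_j$ be a Schmidt decomposition. For $t>0$ define
\[
\psi_t=\sum_{j:\,s_j>t}a_j\otimes b_j,\qquad n(t)=\|\psi_t\|^2,\qquad\ell(t)=\|\psi_t\|_L^2.
\]
Then $\psi=\int_0^\infty\psi_t\,dt$, and
\begin{equation}\label{equ:Layer}
\int_0^\infty2t\,n(t)\,dt=\|\psi\|^2,\qquad\int_0^\infty2t\,\ell(t)\,dt=\|\psi\|_L^2.
\end{equation}
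Let $P_t$ and $Q_t$ be the projections onto the spans of the $a_j$ and of the $b_j$ with $s_j>t$. They have rank $n(t)$, and $\ell(t)=\Tr[AP_t]+\Tr[BQ_t]$.

Fix $t,t'>0$ and put $\nu=\min(n(t),n(t'))$. We have $\flip{\psi_t}{\psi_{t'}}=\Tr[XY^T]$, where $X$ and $Y$ are the $n(t)\times n(t')$ matrices with entries $X_{jk}=\ip{a_j}{b_k}$ and $Y_{jk}=\ip{b_j}{a_k}$. Their singular value decompositions provide four orthonormal systems $(e_i)$, $(f'_i)$, $(f_i)$, $(e'_i)$ of length $\nu$, lying in the ranges of $P_t$, $Q_{t'}$, $Q_t$, $P_{t'}$ respectively, such that $\ip{e_i}{f'_i}$ and $\ip{f_i}{e'_i}$ are the decreasingly ordered singular values of $X$ and $Y$. By von Neumann's trace inequality,
\[
|\flip{\psi_t}{\psi_{t'}}|\leq\sum_{i=1}^\nu|\ip{e_i}{f'_i}|\,|\ip{e'_i}{f_i}|.
\]
The sum is at most $\nu$. It can also be bounded by \eqref{equ:Product} and the Cauchy--Schwarz inequality. Since $A,B\geq0$, we have $\sum_i\|e_i\otimes f_i\|_L^2\leq\ell(t)$ and $\sum_i\|e'_i\otimes f'_i\|_L^2\leq\ell(t')$, and therefore
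\[
|\flip{\psi_t}{\psi_{t'}}|\leq\sqrt{\ell(t)\ell(t')}\leq\frac12\Big(\frac{t}{t'}\,\ell(t)+\frac{t'}{t}\,\ell(t')\Big).
\]
We integrate this bound over the region $|\ln(t/t')|\leq R$, and the bound $\nu$ over its complement. By symmetry in $t$ and $t'$, and by \eqref{equ:Layer}, we find
\begin{align*}
|\flip{\psi}{\psi}|&\leq\int_0^\infty t\,\ell(t)\int_{te^{-R}}^{te^{R}}\frac{dt'}{t'}\,dt+2\int_0^\infty n(t)\int_0^{te^{-R}}dt'\,dt\\
&=R\|\psi\|_L^2+e^{-R}\|\psi\|^2.\qedhere
\end{align*}
\end{proof}

This brings us to the main theorem. Here and below, $x\ln(e/x)$ and $x\sqrt{\ln(e/x)}$ are understood to be $0$ at $x=0$.

\begin{thm}\label{thm:Log}
Let $\phi:\M_d\to\M_{d'}$ be positive and trace-preserving, let $\rho,\sigma\in\D(\C^d)$, and put $x=S(\phi(\rho),\phi(\sigma))$. Then
\[
S(\rho,\sigma)\leq S_s(\rho,\sigma)\leq x\ln(e/x).
\]
Conversely, for every $x\in(0,1]$ there are states $\rho,\sigma$ of some finite dimension with
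\[
S(\rho,\sigma)=x\qquad\text{and}\qquad S\Big(\rho\otimes\frac{\one_2}{2},\sigma\otimes\frac{\one_2}{2}\Big)\geq\frac{1}{24}\,x\ln(e/x).
\]
\end{thm}

\begin{proof}
For a feasible pair $(A_0,B_0)$ in $\M_{d'}$, Lemmas~\ref{lem:Product} and~\ref{lem:Log} together with \eqref{equ:Transfer} give
\[
S_s(\rho,\sigma)\leq R\big(\Tr[A_0\phi(\rho)]+\Tr[B_0\phi(\sigma)]\big)+e^{-R}.
\]
Taking the infimum, we get $S_s(\rho,\sigma)\leq Rx+e^{-R}$ for all $R\geq0$. Choose $R=\ln(1/x)$, or let $R\to\infty$ if $x=0$.

For the converse, let $q=1/20$, so that $\ln(1/q)<3$. If $x\geq q^6$, then $\ln(e/x)\leq19$, and two pure states with squared overlap $x$ will do. Otherwise, choose $N\geq3$ with $q^{4N-2}\leq x<q^{4N-6}$ and consider the states of Lemma~\ref{lem:Sign} with $\|V\|=1$. Bounding the operator norm by the Hilbert--Schmidt norm, we have
\[
\kappa^{-2}\leq\sum_{j\neq k}q^{-2j-2k}\leq\frac{2q^{2-4N}}{(1-q^2)(1-q^4)}.
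\]
Since $Z\leq q^4/(1-q^4)$, this implies $w\geq q^{4N-6}/3$. Theorem~\ref{thm:Rank}, applied to the partial trace, gives
\[
S(\rho,\sigma)\geq\frac{S_s(\rho,\sigma)}{N-1}\geq wN\geq q^{4N-6}>x.
\]
By Lemma~\ref{lem:Family} we can decrease $\kappa$ until $S(\rho,\sigma)=x$. Lemma~\ref{lem:Sign} then yields $S_s(\rho,\sigma)\geq\frac23(N-1)x$, while
\[
\ln(e/x)\leq12N-5\leq16(N-1).
\]
The claim follows from \eqref{equ:Primal}.
\end{proof}

The upper bound is smaller than the bound $\sqrt{x}$ from the introduction for all $0<x\leq0.08$. It also helps in a fixed dimension. Let $C_d$ be the least constant such that
\[
S(\rho,\sigma)\leq C_d\,S(\phi(\rho),\phi(\sigma))
\]
for all quantum channels $\phi$ with output space $\M_d$ and all input states. By \eqref{equ:Primal} and \eqref{equ:Mon}, it is also the least constant with $S_s\leq C_dS$ on $\D(\C^d)\times\D(\C^d)$. Theorem~\ref{thm:Rank} shows that $C_d\leq d-1$, but this is too large by a factor of about $2$:

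\begin{thm}\label{thm:Dim}
For every $d\geq2$ we have
\[
\Big\lfloor\frac d2\Big\rfloor\leq C_d\leq\frac d2+1.
\]
\end{thm}

\begin{proof}
Put $N=\lfloor d/2\rfloor+1$. The states of Lemma~\ref{lem:Sign} with $\|V\|=1$ fit into dimension $2N-2\leq d$, and letting $q\to0$ gives the lower bound.

For the upper bound, let $(A,B)$ be a feasible pair in $\M_d$. By \eqref{equ:Dual} and \eqref{equ:Transfer} it is enough to show that $-\F\leq(d/2+1)L$. Suppose instead that some $\psi\neq0$ satisfies $-\flip{\psi}{\psi}=C\|\psi\|_L^2$ with $C>d/2+1$. Write $\psi=\sum_{j=1}^ds_j\,a_j\otimes b_j$ with $s_j\geq0$ and orthonormal bases $(a_j)$ and $(b_j)$. We order the terms so that the numbers $\ell_j=\|a_j\otimes b_j\|_L^2$ are nondecreasing.

For $k\leq N$, the vector $\chi=\sum_{j\geq k}s_j\,a_j\otimes b_j$ satisfies $\|\chi\|^2\leq\|\chi\|_L^2/\ell_k$. Lemma~\ref{lem:Product} for the identity map and Lemma~\ref{lem:Log} give
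\[
-\flip{\chi}{\chi}\leq\big(R+e^{-R}/\ell_k\big)\|\chi\|_L^2.
\]
Applying Lemma~\ref{lem:Split} to $\chi$ and the first $k-1$ terms of $\psi$, we obtain
\[
C\leq k-1+R+e^{-R}/\ell_k\qquad\text{for all }R\geq0.
\]
The choice $R=C-k>0$ shows that $\ell_k\leq e^{k-C}$. Hence
\begin{equation}\label{equ:SumUp}
\sum_{k=1}^N\ell_k<\frac{e}{e-1}\,e^{N-d/2-1}.
\end{equation}
On the other hand, the spans of $a_1,\dots,a_N$ and of $b_1,\dots,b_N$ intersect in a subspace of dimension at least $2N-d$. Testing $L\geq\F$ on the vectors $a\otimes a$ shows that $A+B\geq\one$. If $\Pi$ is the projection onto the intersection, then
\begin{equation}\label{equ:SumLow}
\sum_{k=1}^N\ell_k\geq\Tr[(A+B)\Pi]\geq2N-d.
\end{equation}
For even $d$, \eqref{equ:SumUp} and \eqref{equ:SumLow} give $2<e/(e-1)$. For odd $d$ they give $1<\sqrt{e}/(e-1)$. Both are false.
\end{proof}

\section{The stabilized cost is not monotone under positive maps}\label{sec:Pos}

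Theorem~\ref{thm:Log} already limits the decrease of $S_s$ under positive maps to a logarithmic factor. We will improve this to the square root of a logarithm, and then show that this loss does occur. The starting point is a second property that survives positive maps, this time for stably feasible pairs.

\begin{lem}\label{lem:Inverse}
Let $\phi:\M_d\to\M_{d'}$ be positive and trace-preserving, and let $(A_0,B_0)$ be a stably feasible pair in $\M_{d'}$. Then $A=\phi^*(A_0)$ and $B=\phi^*(B_0)$ satisfy
\begin{equation}\label{equ:Inverse}
\Tr\big[(\eta\otimes\omega)L_{A,B}^{-1}\big]\leq\Tr[A\omega]+\Tr[B\eta]
\end{equation}
for all $\omega,\eta\in\D(\C^d)$.
\end{lem}

\begin{proof}
For $L_0=L_{A_0,B_0}$ we have $\|L_0^{-1/2}\F L_0^{-1/2}\|\leq1$, and hence $\F L_0^{-1}\F\leq L_0$. Choi's inequality~\cite{Choi} states that $\Phi(X)^{-1}\leq\Phi(X^{-1})$ for every positive unital map $\Phi$ and every $X>0$. We apply it to $\Phi=\phi^*$ and $X=A_0+\beta\one$ for each eigenvalue $\beta$ of $B$, and then to $X=\alpha\one+B_0$ for each eigenvalue $\alpha$ of $A_0$. This gives
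\begin{align*}
\Tr\big[(\eta\otimes\omega)L_{A,B}^{-1}\big]&\leq\Tr\big[(\phi(\eta)\otimes\omega)(A_0\otimes\one+\one\otimes B)^{-1}\big]\\
&\leq\Tr\big[(\phi(\eta)\otimes\phi(\omega))L_0^{-1}\big]\\
&\leq\Tr\big[(\phi(\omega)\otimes\phi(\eta))L_0\big].
\end{align*}
The last expression is the right-hand side of \eqref{equ:Inverse}.
\end{proof}

\begin{lem}\label{lem:Root}
If $A,B>0$ satisfy \eqref{equ:Inverse}, then $\pm\F\leq\sqrt{n}\,(11L+6\cdot2^{-n}\one)$ for every integer $n\geq1$.
\end{lem}

\begin{proof}
For integers $k$ with $|k|\leq n$, let $P_k$ and $Q_k$ be the spectral projections of $A$ and $B$ for the interval $(0,2^k]$. The projections $E_k=P_k\otimes Q_k$ increase with $k$ and commute with $L$. We have $L\leq2^{k+1}$ on the range of $E_k$ and $L\geq2^k$ on its orthogonal complement. Summing a geometric series on each product of eigenvectors of $A$ and $B$ gives
\begin{equation}\label{equ:Shells}
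\sum_k2^{-k}E_k\leq4L^{-1}.
\end{equation}

Given a vector $\psi$, put $\psi_{-n}=E_{-n}\psi$ and $\psi_j=(E_j-E_{j-1})\psi$ for $-n<j\leq n$. In the sums below we omit indices for which this vector vanishes. Let $\omega_j$ and $\eta_j$ be the first and second marginal of $\psi_j/\|\psi_j\|$, and define
\[
\gamma_{jk}=\sqrt{\Tr[\eta_jP_k]\Tr[\omega_jQ_k]}=\sqrt{\Tr[(\eta_j\otimes\omega_j)E_k]}.
\]
By \eqref{equ:Shells} and \eqref{equ:Inverse} we have $\sum_k2^{-k}\gamma_{jk}^2\leq2^{j+3}$. As there are at most $3n$ indices, the Cauchy--Schwarz inequality gives
\begin{equation}\label{equ:Row}
\sum_k2^{(j-k)/2}\gamma_{jk}\leq\sqrt{24n}\;2^j.
\end{equation}
Since $\psi_j=(\one\otimes Q_j)\psi_j$ and $\F\psi_k=(Q_k\otimes\one)\F\psi_k$, we have
\begin{align*}
|\flip{\psi_j}{\psi_k}|&\leq\|(Q_k\otimes\one)\psi_j\|\,\|(\one\otimes Q_j)\F\psi_k\|\\
&=\sqrt{\Tr[\omega_jQ_k]\Tr[\omega_kQ_j]}\;\|\psi_j\|\,\|\psi_k\|.
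\end{align*}
In the same way, the bound holds with $\Tr[\eta_jP_k]\Tr[\eta_kP_j]$ under the square root. The geometric mean of the two bounds is
\[
\sqrt{\gamma_{jk}\gamma_{kj}}\,\|\psi_j\|\,\|\psi_k\|\leq\frac12\Big(2^{(j-k)/2}\gamma_{jk}\|\psi_j\|^2+2^{(k-j)/2}\gamma_{kj}\|\psi_k\|^2\Big).
\]
Summing over $j$ and $k$ and using \eqref{equ:Row}, we find for $\psi'=E_n\psi=\sum_j\psi_j$ that
\[
|\flip{\psi'}{\psi'}|\leq\sqrt{24n}\sum_j2^j\|\psi_j\|^2\leq\sqrt{24n}\,\big(2\|\psi\|_L^2+2^{-n}\|\psi\|^2\big).
\]
Finally, $\|\psi-\psi'\|^2\leq2^{-n}\|\psi\|_L^2$, and so
\[
|\flip{\psi}{\psi}-\flip{\psi'}{\psi'}|\leq2\|\psi\|\,\|\psi-\psi'\|\leq\|\psi\|_L^2+2^{-n}\|\psi\|^2.
\]
Adding the last two estimates proves the lemma.
\end{proof}

For the examples we use the positive trace-preserving maps $\theta:\M_{2d}\to\M_d$ given by
\[
\theta\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}=X_{11}+X_{22}^T.
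\]
They send $\hat\rho=\frac12(\rho\oplus\rho^T)$ to $\rho$. It is known that channels need not be able to convert a pair of states into its transpose, although the usual divergences cannot tell the two pairs apart~\cite{GLW}. The value of $S_s$ is also unchanged by transposing both states. However, a coupling of $\hat\rho$ and $\hat\sigma$ can entangle a state with a transposed one, and this makes a difference.

\begin{lem}\label{lem:Chirp}
Let $q=1/2$ and $u_{jk}=h(j-k)$, where $h(n)=\exp\big(i\pi n|n|/(2N)\big)$ for $n\in\Z$. There is an absolute constant $K$ such that the states \eqref{equ:States} satisfy
\[
S(\hat\rho,\hat\sigma)\geq wN^2\qquad\text{and}\qquad wN\leq S_s(\rho,\sigma)\leq KwN^{3/2}.
\]
\end{lem}

\begin{proof}
Note that $h(-n)=\overline{h(n)}$, so $u_{jk}u_{kj}=1$ for all $j,k$. The vector
\[
\Psi=\sum_j\sqrt{\lambda_j/2}\,\Big((a_j\oplus0)\otimes(0\oplus\overline{b_j})+(0\oplus\overline{a_j})\otimes(b_j\oplus0)\Big)
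\]
has marginals $\hat\rho$ and $\hat\sigma$. By \eqref{equ:Balance},
\[
\flip{\Psi}{\Psi}=\operatorname{Re}\sum_{j,k}\sqrt{\lambda_j\lambda_k}\,V_{jk}V_{kj}=wN^2.
\]
The coupling $\sum_j\lambda_j\proj{a_j}\otimes\proj{b_j}$ shows that $S_s(\rho,\sigma)\geq\sum_j\lambda_j|V_{jj}|^2=wN$.

For the upper bound, let $\tau$ be one of the operators $\tau_\pm$ in \eqref{equ:Primal}. Take the vectors $g_{jk}$ from Lemma~\ref{lem:Family}, and set $g_{jk}=0$ for $k\notin\{1,\dots,N\}$. Then
\[
\Tr[\tau\F]=w\sum_{\alpha,\beta\in\Z}\;\sum_{j,l=1}^NH^{\alpha\beta}_{jl}\,\ip{g_{j,j+\alpha}}{g_{l,l+\beta}},
\]
where $H^{\alpha\beta}_{jl}=h(l-j-\alpha)\,h(l-j+\beta)$. It follows that
\begin{equation}\label{equ:Toeplitz}
|\Tr[\tau\F]|\leq wN\sum_{\alpha,\beta\in\Z}2^{-|\alpha|-|\beta|}\,\|H^{\alpha\beta}\|.
\end{equation}
The Toeplitz matrix $H^{\alpha\beta}$ is a compression of a convolution operator on $\ell^2(\Z)$, so
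\[
\|H^{\alpha\beta}\|\leq\sup_{t\in\R}\Big|\sum_{|n|<N}h(n-\alpha)\,h(n+\beta)\,e^{int}\Big|.
\]
Put $M=|\alpha|+|\beta|$. The terms with $|n|\leq M$ contribute at most $2M+1$. On each of the two remaining ranges, the summand has the form $e^{2\pi if(n)}$ for a real quadratic polynomial $f$ with $|f''|=1/N$. Van der Corput's second derivative test~\cite[Theorem 2.2]{GK} states that, if $|f''|=\mu>0$ on an interval $I$, then
\[
\sum_{n\in I}e^{2\pi if(n)}=O\big(|I|\mu^{1/2}+\mu^{-1/2}\big)
\]
with an absolute constant. Hence $\|H^{\alpha\beta}\|\leq2M+1+O(\sqrt N)$, uniformly in $\alpha$ and $\beta$. Inserting this into \eqref{equ:Toeplitz} for both $\tau_+$ and $\tau_-$ completes the proof.
\end{proof}

\begin{thm}\label{thm:Pos}
Let $\phi:\M_d\to\M_{d'}$ be positive and trace-preserving, let $\rho,\sigma\in\D(\C^d)$, and put $x=S_s(\phi(\rho),\phi(\sigma))$. Then
\[
S_s(\rho,\sigma)\leq21\,x\sqrt{\ln(e/x)}.
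\]
Conversely, there is an absolute constant $c>0$ such that for every $x\in(0,1]$ there are states $\rho,\sigma$ of some finite dimension with
\[
S_s(\theta(\hat\rho),\theta(\hat\sigma))=x\qquad\text{and}\qquad S_s(\hat\rho,\hat\sigma)\geq c\,x\sqrt{\ln(e/x)}.
\]
In particular, $T_s$ is not monotone under positive trace-preserving maps.
\end{thm}

\begin{proof}
Lemmas~\ref{lem:Inverse} and~\ref{lem:Root}, combined with \eqref{equ:Transfer} and \eqref{equ:Dual}, give
\[
S_s(\rho,\sigma)\leq\sqrt n\,(11x+6\cdot2^{-n})
\]
for all $n\geq1$. If $x=0$, let $n\to\infty$. Otherwise, take the least $n\geq1$ with $2^{-n}\leq x$. Then $n\leq\ln(e/x)/\ln2$, and the bound follows from $17/\sqrt{\ln2}<21$.

For the converse, suppose first that $x\leq1/16$, and choose $N\geq1$ with $16^{-N-1}<x\leq16^{-N}$. Consider the states of Lemma~\ref{lem:Chirp}. The Hilbert--Schmidt norm of $V$ is $\kappa\sum_{j=1}^N4^j$, so $\kappa=4^{-N}/2$ is allowed. Since $Z\leq1/15$, this choice gives $S_s(\rho,\sigma)\geq w\geq16^{-N}$. By Lemma~\ref{lem:Family} we can decrease $\kappa$ until $S_s(\rho,\sigma)=x$. Now Lemma~\ref{lem:Chirp} yields $S_s(\hat\rho,\hat\sigma)\geq x\sqrt N/K$, while $\ln(e/x)\leq7N$.

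If $x>1/16$, take two real pure states with squared overlap $x$. Then $\hat\rho=\frac{\one_2}{2}\otimes\rho$ and $\hat\sigma=\frac{\one_2}{2}\otimes\sigma$, so $S_s(\hat\rho,\hat\sigma)\geq S_s(\rho,\sigma)=x$, while $\ln(e/x)<4$. Thus $c=\min\{1/2,1/(\sqrt7K)\}$ works in both cases.
\end{proof}

\section{Conclusion}

The failure of monotonicity found in~\cite{MH} can be arbitrarily large as a factor in the SWAP-fidelity, but it is only logarithmic in the output value. For instance, if $\Tr[\rho\sigma]>0$, then $S(\rho^{\otimes n},\sigma^{\otimes n})\geq\Tr[\rho\sigma]^n$, and Theorem~\ref{thm:Log} shows that stabilization changes the SWAP-fidelity of $n$ copies by a factor $O(n)$. Stabilization removes the loss for channels. For positive maps it only reduces the loss to the square root of the logarithm.

We have not determined $C_d$ exactly. The two bounds in Theorem~\ref{thm:Dim} differ by at most $3/2$, and it is natural to ask whether $C_d=\lfloor d/2\rfloor$. The optimal constants in Theorems~\ref{thm:Log} and~\ref{thm:Pos} are also open. Finally, all our large violations occur for nearly orthogonal states, so they say little about the ratio $T/T_s$ of the costs themselves. By \eqref{equ:Fid} and \eqref{equ:Primal} this ratio is at most $2$, and we do not know its supremum.

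\end{document}
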